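# The capacity polytope of a berth with a periodic tide

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *berth allocation problem with tides*, a ship may enter or leave its berth only at high tide. If the tide is periodic and the ships fall into a few classes, an instance consists of a bounded number of integers. We ask whether the problem is then tractable, as it is without tides. When all data, including the number of ships of each class, are written in binary, we show that deciding the makespan is PSPACE-complete for one berth, one high tide per period, and eight classes. We also introduce the polytope of long-run traffic rates that such a berth can sustain. Membership in this polytope is PSPACE-complete in dimension eight, and in dimension ten it can have superpolynomially many vertices and facets.

*Keywords:* berth allocation problem; tides; high-multiplicity scheduling; polyhedral combinatorics

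## 1. Introduction

The *berth allocation problem with tides* (BAPT), as formulated by Marenco [9], asks for a schedule of minimum makespan in which every ship enters and leaves its berth at high tide. His formulation has variables for each ship and each high tide. However, tides repeat, and a terminal may receive many ships of only a few classes. It is natural to ask whether this regularity allows a much smaller model, or a short list of inequalities describing the traffic that a berth can sustain.

Without tides, both answers are positive. For a fixed number of classes the makespan can be computed in polynomial time, even with binary multiplicities, by a theorem of Goemans and Rothvoss [7]. The sustainable traffic rates form a simplex. Forbidden start and completion times have also been studied in machine scheduling. Rapine et al. [12] consider short forbidden periods, including periodic ones, and Gabay et al. [6] find tractable high-multiplicity cases with forbidden instants.

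The closest hardness results concern automata with one bounded counter. Fearnley and Jurdziński [5] proved that their reachability problem is PSPACE-complete, and this was recently extended to automata with a single state [16]. Neither theorem bounds the number of transitions. In our setting a single periodic tide plays the role of a single state, and the classes of ships are the transitions. The difficulty is therefore to work with a constant number of transitions, each used a prescribed number of times.

We show that eight classes can simulate any number of classes. Section 2 defines the problem and its capacity polytope. Section 3 presents the simulation and uses it to construct ten-dimensional capacity polytopes with superpolynomially many facets. Section 4 proves that, with binary data, the makespan and membership problems are PSPACE-complete for one berth and eight classes.

## 2. The berth allocation problem with a periodic tide

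A *periodic tide* is given by integers $0<h<P$. Its high-tide periods are $[tP,tP+h]$ for $t=0,1,\dots$ There are $m$ berths and $d$ classes of ships, and class $i$ consists of $\nu_i$ ships with attention time $a_i\in\mathbb Z_{>0}$. As in [9], each ship receives a berth and an interval at least as long as its attention time, with both endpoints at high tide. Intervals at the same berth have disjoint interiors. All numbers are written in binary.

The *makespan problem* asks whether all ships can be served by a given time. To describe long-run traffic, let $\mathcal N_k$ be the set of vectors $\nu\in\mathbb Z^d_+$ that one berth can serve by time $kP$. The *capacity polytope* is
$$
\mathcal C=\operatorname{cl}\{\nu/(kP): k\ge1,\ \nu\in\mathcal N_k\}.
$$
The *membership problem* asks whether a given rational vector belongs to $\mathcal C$. The inequality $a\cdot\lambda\le1$ is valid for $\mathcal C$, and we work on the face that it defines.

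A *step system* $S=(h;b_1,\dots,b_d)$ consists of integers with $h\ge1$ and $|b_i|\le h$. A *walk* moves among the integers in $[0,h]$ by adding steps $b_i$. Its *count vector* records how often each index $i$ is used. Closed walks are always nonempty, and $\operatorname{cone}(S)$ is the cone generated by their count vectors.

**Proposition 1.** *The set $\mathcal C$ is a rational polytope. Moreover, if $S$ is a step system, $P>2h$, and $a_i=P+b_i$ for all $i$, then:*

*(a) the face $\{\lambda\in\mathcal C:a\cdot\lambda=1\}$ equals $\{\lambda\in\operatorname{cone}(S):a\cdot\lambda=1\}$;*

*(b) a nonzero $\nu\in\mathbb Z_+^d$ with $b\cdot\nu=0$ can be served at one berth by time $a\cdot\nu$ if and only if it is the count vector of a closed walk at $0$.*

*Proof.* Rounding all times down preserves feasibility, so we may assume that they are integers. Consider the digraph on $\mathbb Z/P\mathbb Z$ with an idle arc $x\to x+1$ of duration $1$ for every $x$, and an arc $x\to x+a_i$ of duration $a_i$ for every $i$ and $0\le x\le h$. Then $\mathcal N_k$ is the set of count vectors of its closed walks at $0$ with duration $kP$. To obtain a schedule from such a walk, keep each ship at the berth until the next one enters, or until time $kP$.

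Every closed walk decomposes into cycles. Conversely, any cycles can be repeated many times and then joined by a bounded number of idle arcs. Hence $\mathcal C$ is the convex hull of the count vectors of the cycles, each divided by its duration.

Both (a) and (b) concern closed walks with no idle arcs; in (b), note that $a\cdot\nu$ is a multiple of $P$. All vertices of such a walk lie in $[0,h]$. For $x,x'\in[0,h]$, the congruence $x+a_i\equiv x'\pmod P$ is equivalent to $x+b_i=x'$, because $P>2h$. $\square$

We also use the classical aggregation of integer equations [3]. Suppose that a system of linear equations with integer data implies $\sum_u x_u=N$, where $N\ge2$. Then one can compute in polynomial time integers $1\le w_u\le g$ such that, over the nonnegative integers, the system is equivalent to
$$
\sum_u w_ux_u=g. \tag{1}
$$
Indeed, add multiples of $\sum_u x_u=N$ to the equations $\sum_uA_{ju}x_u=c_j$, $1\le j\le s$, to make their data nonnegative. Choose $V\ge2$ greater than every $c_j$ and every $NA_{ju}$, and put $w_u=V^s+\sum_jA_{ju}V^{j-1}$ and $g=NV^s+\sum_jc_jV^{j-1}$. Equation (1) forces $\sum_ux_u\le N$, so no carries occur in base $V$.

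## 3. Polyhedral exploration

We first store an arbitrary list of residues in a single rotation. Storing data in continued fractions is an idea used by Nguyen and Pak [10]. The sums below are of the kind studied in [11], and their nonnegativity is an instance of the heaviness studied by Boshernitzan and Ralston [2]. What we need is exact control of their zeros. We write $t(I)=\sum_{k\in I}t_k$.

**Proposition 2.** *Given a power of two $M\ge2$ and even integers $\gamma_1,\dots,\gamma_n$, one can compute in polynomial time positive integers $\alpha<Q$ and $t_1,\dots,t_n$ such that $\gcd(\alpha,2Q)=1$, $M$ divides $2Q$, $t_k\equiv\gamma_k\pmod M$, and the following holds. The function*
$$
Y(t)=\sum_{j=1}^t(-1)^{\lceil j\alpha/Q\rceil-1}
$$
*has period $2Q$ and takes values in $[0,Q]$. Its zeros in $[0,2Q)$ are exactly the numbers $t(I)$, for $I\subseteq\{1,\dots,n\}$.*

*Proof.* Let $\omega(\alpha,Q)$ be the binary word with letters $\lceil j\alpha/Q\rceil-\lceil(j-1)\alpha/Q\rceil$, for $1\le j\le Q$. If $\alpha Q'-\alpha'Q=1$, then
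$$
\omega(\alpha+\alpha',Q+Q')=\omega(\alpha,Q)\,\omega(\alpha',Q'). \tag{2}
$$
This standard property of Christoffel words [1] holds because the triangle with vertices $(0,0)$, $(Q,\alpha)$, and $(Q+Q',\alpha+\alpha')$ contains no other lattice point. The determinant condition on a pair of words $(v,u)$ is inherited by $(vu,u)$ and $(v,vu)$.

Start with the one-letter words $v_0=1$ and $u_0=0$, and define
$$
v_k=v_{k-1}u_{k-1}^{c_k},\qquad u_k=v_kv_ku_{k-1},\qquad t_k=2|v_k|
$$
for $k=1,\dots,n+1$. Every length $|u_k|$ is odd. We can therefore choose $c_k\in\{1,\dots,M\}$ so that $t_k\equiv\gamma_k\pmod M$, where $\gamma_{n+1}=0$. By (2), $v_{n+1}=\omega(\alpha,Q)$ for coprime integers $0<\alpha<Q$, and $M$ divides $2Q=t_{n+1}$. Since $|u_k|\le(2M+3)^k$, all these numbers are computable in polynomial time.

The *path* of a word $w$ is $Y_w(t)=\sum_{j=1}^t(-1)^{w_1+\dots+w_j-1}$, for $0\le t\le|w|$. In a concatenation, the path of a factor is reflected exactly when an odd number of ones precede it. Let $C_k=1+c_1+\dots+c_k$ and $Z_k=\{t(I):I\subseteq\{1,\dots,k-1\}\}$. We claim that, for $k\ge1$:

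- $(A_k)$ The word $v_k$ has an odd number of ones. Its path ends at $C_k$, lies in $[0,C_k-1]$ before that, and vanishes exactly on $Z_k$.
- $(B_k)$ The word $u_k$ has an even number of ones. Its path ends at $-1$, lies in $[0,C_k]$ before that, and equals $C_k$ exactly on $|v_k|+Z_k$.

Statement $(A_1)$ holds because $Y_{v_1}(t)=t$. The path of $u_k$ consists of $Y_{v_k}$, then $C_k-Y_{v_k}$, then $Y_{u_{k-1}}$. Thus $(B_k)$ follows from $(A_k)$ and $(B_{k-1})$; for $k=1$, use that the path of $u_0$ is $0,-1$.

The path of $v_{k+1}$ consists of $Y_{v_k}$ followed by the pieces $C_k+i-Y_{u_k}$, for $0\le i<c_{k+1}$. Piece $i$ lies in $[i,C_k+i]$ until it ends at $C_k+i+1$. New zeros occur only for $i=0$, at the times $t_k+Z_k$. This proves $(A_{k+1})$.

In particular $\alpha$ is odd, so $Y(Q+t)=C_{n+1}-Y(t)$. All the assertions now follow from $(A_{n+1})$ and $C_{n+1}\le Q$. $\square$

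The returns of a rotation to an interval take at most three different times [14]. This lets us express $Y$ with three steps. Put $\ell=\lfloor Q/\alpha\rfloor$ and
$$
(\tau_1,\tau_2,\tau_3)=(1,\ell+1,\ell+2),\qquad
(\xi_1,\xi_2,\xi_3)=(-\alpha,\ 2Q-\tau_2\alpha,\ 2Q-\tau_3\alpha).
$$
Then $|\xi_i|\le Q-1$ and $\tau_i\le2Q$. For a walk of $(Q-1;\xi_1,\xi_2,\xi_3)$ with count vector $(n_1,n_2,n_3)$, we call $T=\sum_in_i\tau_i$ its *duration* and $D=\sum_in_i(\tau_i-2)$ its *defect*.

**Proposition 3.** *(a) Every walk has $D\ge-Q$.*

*(b) A walk that starts at $0$ or ends at $Q-1$ has $D\ge0$. If it has $D=0$, then $T\equiv\sum_{k\in I}\gamma_k\pmod M$ for some $I$.*

*(c) For every $I$ there is a walk from $0$ with $D=0$ and $T=t(I)$, whose count vector can be computed in polynomial time.*

*Proof.* Let $x_t=(-t\alpha)\bmod 2Q$. Then
$$
Y(t)=t-2\,|\{1\le j\le t:x_j<Q\}|.
$$
Every walk starts at some $x_s$, and step $i$ advances the index by $\tau_i$. Each step lands on a term smaller than $Q$, so $D\ge Y(s+T)-Y(s)$. This proves (a), and also (b) for walks starting at $0$. Reversing a walk and applying $x\mapsto Q-1-x$ preserves its count vector, which gives the other half of (b).

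For (c), follow all the terms $x_t<Q$ with $0\le t\le t(I)$. The term $x_{t(I)}$ is among them, because $Y\ge0$ and $Y(t(I))=0$. From a term at least $\alpha$, the next one is reached by step 1. From a term below $\alpha$, the sequence wraps around once and has $\ell$ or $\ell+1$ terms in $[Q,2Q)$, which gives step 2 or step 3. The counts are determined by
$$
n_1+n_2+n_3=t(I)/2,\qquad n_2+n_3=\lceil t(I)\alpha/(2Q)\rceil,\qquad \textstyle\sum_in_i\tau_i=t(I).\quad\square
$$

We now describe the main construction. Its data are $M,\gamma_1,\dots,\gamma_n$ as above, integers $K,h_0\ge0$ with $K+h_0\le M$, a set $\mathcal R\subseteq\{1,\dots,M\}$, and an integer $L\ge1$. Put
$$
H=2Q-1,\quad \Lambda=24Q^2L,\quad G=8Q(\Lambda+1),\quad E=HG+K+h_0,\quad W=(H+3)E.
$$
Consider the following *moves* on the integers in $[0,E]$.

| Move | Displacement |
|---|---|
| turn | $2\xi_iG+\tau_i$, for $i=1,2,3$ |
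| reduction | $-\mu$, for $\mu\in\mathcal R$ |
| reset | $-HG-K$ |
| jump | $jG$, for $j$ odd and $-H\le j\le H$ |

Every displacement has absolute value at most $E$. There are many jumps, but two steps will generate all of them. Let $S^*$ be the step system on $[0,HW+E]$ with the $7+|\mathcal R|$ steps
$$
HW+\beta\ \ (\beta\text{ a turn, reduction, or reset}),\qquad W+G,\qquad W-G,\qquad -HW. \tag{3}
$$

Each move is realized in $S^*$ by one step $HW+\beta$, or by $H$ steps $W\pm G$, followed by $-HW$. Conversely, every closed walk of $S^*$ is a cyclic sequence of such blocks. To see this, note that it uses $-HW$, the only negative step, and that it lies in $[0,E]$ after each use. If the coefficients of $W$ between two consecutive uses add up to $c$, then $|c-H|\,W\le(c+1)E$. This forces $c=H$.

The following quantities are therefore linear functions of the count vector $\nu$: the number $\operatorname{mv}(\nu)$ of moves, the number $\operatorname{rs}(\nu)$ of resets, and the *penalty*
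$$
\pi(\nu)=\sum_{\text{turns}}(\tau_i-2)+(Q+1)\,(\text{number of jumps}-\text{number of resets}).
$$

An *excursion* of a closed walk runs from just after a reset up to and including the next reset. It starts at some $z\in[0,h_0]$ and ends at some $z'\in[0,h_0]$. Let $\rho$ be the total amount subtracted by its reductions. The excursion is *exact* if
$$
z'\equiv z+\sum_km_k\gamma_k-\rho-K\pmod M\qquad\text{for some }(m_k)\in\{0,1,2\}^n. \tag{4}
$$

**Proposition 4.** *(a) Let $z,z'\in[0,h_0]$ be integers, and suppose that a set $I$ and a multiset of reductions with total $\rho$ satisfy $z'=z+t(I)-\rho-K$. Then $S^*$ has a walk from $z$ to $z'$ with exactly these reductions and with $\operatorname{rs}=1$, $\pi=0$, and $\operatorname{mv}\le6Q$. Its count vector is computable in polynomial time from $I$ and the multiplicities of the reductions.*

*(b) Let $\nu\in\operatorname{cone}(S^*)$ be rational and nonzero, with $\pi(\nu)=0$ and $\operatorname{mv}(\nu)\le6Q\operatorname{rs}(\nu)$. Then a positive multiple of $\nu$ is the total count vector of a family of closed walks in which at most a fraction $1/L$ of the excursions are not exact.*

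*Proof.* (a) Perform the turns given by Proposition 3(c), and then the reductions. All positions have the form $2xG+y$ with $0\le x<Q$ and $0\le y\le4Q$, so they lie in $[0,E]$. At the end, $y=z'+K$. Now jump by $(H-2x)G$ and reset. There are at most $Q$ turns and $4Q$ reductions, and $Q\ge2$.

(b) Write a multiple of $\nu$ as the total count vector of a family of closed walks. Traverse each walk $\Lambda$ times, and cut the result into *segments* of $\Lambda$ moves.

Fix a segment and write its first position as $XG+y$, with $X\in\mathbb Z$ and $|y|\le G/2$. At each move, add the coefficient of $G$ in the table to $X$, and the remaining term to $y$. A move changes $y$ by at most $2Q$, so $|y|<G-2Q$ throughout the segment. Since $E\le HG+2Q$, we always have $0\le X\le H$. In particular, every reset goes from $X=H$ to $X=0$.

The jumps and resets divide the segment into possibly empty *runs* of turns and reductions. During a run, $\lfloor X/2\rfloor$ performs a walk to which Proposition 3 applies.

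Consider an excursion contained in the segment, with $k$ jumps. It takes $X$ from $0$ to the odd number $H$ before its reset, so $k\ge1$. Its first and last runs have nonnegative defect, and each of the other $k-1$ runs has defect at least $-Q$. Its penalty is therefore at least
$$
-(k-1)Q+(Q+1)(k-1)=k-1\ge0.
$$
If the penalty is zero, then $k=1$ and both runs have defect zero. Applying Proposition 3(b) to both runs gives (4). Hence the penalty is at least $1$ unless the excursion is exact.

By Proposition 3(a), the part of the segment up to and including its first reset has penalty at least $-2Q-1$. The part after its last reset has penalty at least $-Q$, as does a segment without resets. Thus a segment with penalty $\pi$ contains at most $\pi+3Q+2$ resets that end a nonexact excursion, counting its first reset.

The penalties of all the segments add up to zero. So the fraction of nonexact excursions is at most
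$$
\frac{(3Q+2)\operatorname{mv}(\nu)}{\Lambda\operatorname{rs}(\nu)}\le\frac{24Q^2}{\Lambda}=\frac1L.\qquad\square
$$

In fixed dimension, the integer hull of a rational polyhedron has polynomially many vertices [4]. Capacity polytopes behave differently.

**Theorem 1.** *For every $r\ge1$ there are a periodic tide and ten attention times, with encoding length polynomial in $r$, whose capacity polytope has $2^{\Omega(r)}$ vertices and $2^{\Omega(r)}$ facets.*

*Proof.* Let $N=2^r-1$. Take nonnegative integer variables $x_i,x_{ij},x'_{ij}$ for $0\le i,j<r$. Give each variable $x$ a partner $\bar x$, and impose
$$
x+\bar x=1\ \text{ for each such pair},\qquad x_i+x_j=2x_{ij}+x'_{ij}.
$$
The solutions correspond to the integers $\theta=\sum_i2^ix_i\in[0,N]$, and they satisfy $x_{ij}=x_ix_j$. On them, the linear forms $f=\sum_i2^i\bar x_i$ and $e=\sum_{i,j}2^{i+j}x_{ij}$ take the values $N-\theta$ and $\theta^2$.

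Index the variables by $u$, and aggregate the system as in (1). Let $V$ be the least power of two greater than $N^2$, $g$, and $2\sum_uw_u$. Apply the construction with
$$
M=2V^3,\qquad \gamma_u=2(f_uV^2+e_uV+w_u),\qquad K=2g,\qquad h_0=0,
$$
and with $\mathcal R=\{2V,2V^2,M\}$ and $L=2N^2$. Then $S^*$ has ten steps. Let $i_1$ and $i_2$ count the reductions by $2V$ and $2V^2$, respectively.

For an exact excursion, (4) taken modulo $2V$ gives $\sum_uw_um_u=g$. Hence $(m_u)$ is the solution for some $\theta$, and
$$
i_2V+i_1\equiv(N-\theta)V+\theta^2\pmod{V^2}.
$$
Either $(i_1,i_2)=(\theta^2,N-\theta)$, or one of $i_1,i_2$ is at least $V>N^2$. In both cases,
$$
i_1+2s\,i_2\ge2sN-s^2\qquad\text{for }s=1,\dots,N. \tag{5}
$$
In the first case the slack is $(\theta-s)^2$. By Proposition 4(a), applied to the support of the solution for $\theta$, this case is realized by a closed walk for every $\theta$.

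Consider the rational polytope
$$
\Pi=\{\nu\in\operatorname{cone}(S^*):\operatorname{rs}(\nu)=1,\ \pi(\nu)=0,\ \operatorname{mv}(\nu)\le6Q\}.
$$
For a vertex $\nu$ of $\Pi$, let $q_\nu(s)=i_1(\nu)+2s\,i_2(\nu)-2sN+s^2$. By (5) and Proposition 4(b), we have $q_\nu(s)\ge-N^2/L=-1/2$ for $s=1,\dots,N$. A monic quadratic with this property is nonpositive at no more than two of these integers. On the other hand, for each $s$ the closed walk with $\theta=s$ shows that some vertex has $q_\nu(s)\le0$. So $\Pi$ has at least $N/2$ vertices.

Suppose that $\operatorname{cone}(S^*)$ has $R$ extreme rays. Then $\Pi$ is a linear image of a polytope defined by three equations in $R+1$ nonnegative variables, and so has at most $(R+2)^3$ vertices. Hence $R\ge(N/2)^{1/3}-2$.

Apply Proposition 1(a) to $S^*$, with $P=3h$. The polytope $\mathcal C$ has a face with $R$ vertices. Finally, $\mathcal C$ is full-dimensional, and each vertex is determined by ten facets, so there are at least $R^{1/10}$ facets. $\square$

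## 4. Computational complexity

We first need hard step systems with any number of steps. The next statement is a variant of the one-state reachability theorem [16], and its nested digit tests follow the counter-stack idea of [5]. We include a proof because we need two further properties: the count vector must be known in advance, and negative instances must have no closed walk anywhere.

**Proposition 5.** *Let $\Phi=\forall x_r\exists y_r\cdots\forall x_1\exists y_1\,\varphi$, with $\varphi$ in 3-CNF. One can compute in polynomial time a step system with even steps, and a positive integer vector $\nu$, such that:*

*(a) if $\Phi$ is true, then some closed walk at $0$ has count vector $\nu$;*

*(b) if $\Phi$ is false, then there is no closed walk.*

*Proof.* We use variables with values $\pm1$. They are the variables of $\varphi$, a variable $o$, a primed copy of each of these, and two slack variables for each clause. An *item* is a variable together with a value. For a multiset of items, let $[z]$ be the sum of the values given to $z$, and let $[\neg z]=-[z]$.

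For $0\le i\le r$, the linear system $\mathcal E_i$ on the multiplicities of the items requires the following.

- Every variable occurs exactly $3^i$ times.
- If $i=0$, each clause, with literals $\ell_1,\ell_2,\ell_3$ and slack variables $\sigma_1,\sigma_2$, satisfies $[\ell_1]+[\ell_2]+[\ell_3]+[\sigma_1]+[\sigma_2]=[o]$.
- If $i\ge1$, then $3[x_i]=[o]$.
- The equation $[z]=3^i[z']$ holds for $z\in\{x_{i+1},y_{i+1}\}$ if $i<r$, and for $z=o$ if $i=r$.

Since $[z']$ is odd, the last condition forces all occurrences of $z$ to have the same value.

A *certificate* is a complete ternary tree of height $r$ whose leaves are assignments, such that the items below every node of height $i$ satisfy $\mathcal E_i$. Negating all the values in a certificate gives another certificate.

A certificate exists if and only if $\Phi$ is true. Given a certificate, we may assume that $o=1$ throughout. Then every leaf satisfies $\varphi$. Below each child of a node of height $i$, both $x_i$ and $y_i$ are constant, and $3[x_i]=[o]$ forces both values of $x_i$ to occur among the children. Induction on the height shows that $\Phi$ is true. Conversely, if $\Phi$ is true, set $o=1$, give $x_i$ the values $1,1,-1$ on the three children, and choose $y_i$ by a winning strategy. The slack and primed variables can then be chosen to satisfy their equations.

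Aggregate $\mathcal E_i$ as in (1), obtaining weights $w^i_u$ and a target $g_i$. Let $\Gamma=\max_ig_i$ and $B_i=(8\Gamma^2)^{r+1-i}$. The step system has $h=\sum_jg_jB_j$. It has a step $\sum_jw^j_uB_j$ for each item $u$, and a *check of level $i$*, equal to $-\sum_{j\le i}g_jB_j$, for each $i$.

Suppose that a certificate exists. Start at $0$ and process its leaves in order. At each leaf, apply its items and then the check whose level is the greatest height of a subtree ending there. Every position equals $\sum_js_jB_j$, where $s_j\in[0,g_j]$ is the $w^j$-weight accumulated since the last check of level at least $j$. This is therefore a closed walk. Follow it by the walk of the negated certificate. In total, each item is used $3^r$ times, the check of level $i<r$ is used $4\cdot3^{r-i-1}$ times, and the check of level $r$ is used twice. These numbers define $\nu$ and prove (a).

Now take any closed walk. An *$i$-stretch* runs from just after a check of level at least $i$ up to and including the next such check. We show by induction on $i$ that such checks occur, and that the items of every $i$-stretch satisfy $\mathcal E_i$.

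For a part of the walk, let $\Delta_j$ be the $w^j$-weight of its items, minus $g_j$ times its number of checks of level at least $j$. Its displacement is $\sum_j\Delta_jB_j$. By induction, $\Delta_j=0$ for $j<i$, both on the whole walk and on every $i$-stretch. The walk contains an item, so without a check of level at least $i$ its displacement would be positive. Hence such a check occurs.

Both ends of an $i$-stretch lie in $[0,\varepsilon]$, where $\varepsilon=\sum_{j>i}g_jB_j\le B_i/4$. On the stretch, $\Delta_j\ge-g_j$ for $j>i$. If $\Delta_i\ge1$, its displacement would be at least $B_i-\varepsilon>\varepsilon$. So $\Delta_i\le0$, the stretch has at most $\Gamma$ items, and $\Delta_j\le\Gamma^2$ for all $j$. If $\Delta_i\le-1$, its displacement would be at most $-3B_i/4<-\varepsilon$. Thus $\Delta_i=0$, as required.

The stretches nested in an $r$-stretch form a certificate, which proves (b). $\square$

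**Theorem 2.** *With binary data, the makespan and membership problems for a periodic tide are PSPACE-complete. Both remain so with one berth, eight classes, $P=qh$ for any fixed integer $q\ge3$, and all attention times in $[P-h,P+h]$.*

*Proof.* For the makespan problem, guess the schedule one ship at a time and one berth after another. Store only the berth number, the time, and the remaining multiplicities. For membership, guess at most $d+1$ closed walks with at most $P$ arcs each in the digraph of Proposition 1. Store only their count vectors and durations, and then solve a linear program. By the theorems of Carathéodory and Savitch [13], both problems are in PSPACE.

Deciding the formulas $\Phi$ of Proposition 5 is PSPACE-complete [15]. Let $S_0=(h_0;b_1,\dots,b_n)$ and $\nu$ be obtained from $\Phi$. Let $K=(2n+2)h_0$, and let $M$ be the least power of two greater than $(2n+1)K$. Apply the construction of Section 3 with
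$$
\gamma_k=K+b_k,\qquad \mathcal R=\{M\},\qquad L=h_0+2.
$$
The resulting system $S^*$ has eight steps, which we denote by $b^*$.

Since $0<\gamma_k<M$, the number $(t_k-\gamma_k)/M$ is a nonnegative integer. Use Proposition 4(a) with $I=\{k\}$ and this number of reductions. It simulates every step $z\to z+b_k$ of $S_0$ by a walk whose count vector $\eta^k$ does not depend on $z$. Compute
$$
\nu^*=\sum_k\nu_k\eta^k.
$$
Then $\pi(\nu^*)=0$ and $\operatorname{mv}(\nu^*)\le6Q\operatorname{rs}(\nu^*)$. If $\Phi$ is true, then $\nu^*$ is the count vector of a closed walk of $S^*$ at $0$.

We claim that if $\Phi$ is false, then $\nu^*\notin\operatorname{cone}(S^*)$. For an exact excursion, (4) reads
$$
z'-z-\sum_km_kb_k\equiv\Big(\sum_km_k-1\Big)K\pmod M.
$$
The left side has absolute value at most $(2n+1)h_0<K$, and the right side has absolute value at most $2nK$. The two sides are therefore equal, and hence both are zero. So $\sum_km_k=1$, and $z\to z'$ is a step of $S_0$.

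Since $S_0$ has no closed walk, it has no walk with $h_0+1$ steps. Thus, in any closed walk of $S^*$ containing a reset, at least a fraction $1/(h_0+1)>1/L$ of the excursions are not exact. The claim follows from Proposition 4(b).

If $b^*\cdot\nu^*\ne0$, then $\Phi$ is false and we output a fixed negative instance. Otherwise, take $h=HW+E$, $P=qh$, and $a_i=P+b^*_i$. By Proposition 1, the following statements are equivalent:

- $\Phi$ is true;
- one berth can serve $\nu^*$ by time $a\cdot\nu^*$;
- $\nu^*/(a\cdot\nu^*)\in\mathcal C$. $\square$

Mixed integer linear feasibility belongs to NP. Hence, unless NP = PSPACE, no polynomial-time procedure can turn these instances into exact mixed integer formulations, whatever auxiliary variables it introduces.

The proof also applies to the *stock size problem* [8], which asks for an ordering of given integers with sum zero whose partial sums all lie in $[0,h]$. It shows that this problem is PSPACE-complete for eight distinct integers with binary multiplicities.

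## 5. Concluding remarks

With a fixed number of classes and binary data, a single periodic tide takes berth allocation from polynomial time to PSPACE-completeness. It also replaces one capacity inequality by a system that can be superpolynomially large. These results concern exact answers and use long numbers. For fixed $d$, dynamic programming over the vectors of served ships still solves the makespan problem in time polynomial in the number of ships and the encoding length.

We do not know how far the constants eight and ten can be lowered, and our constructions use high tides shorter than half the period. Another open question is the complexity of deciding whether a berth can be kept permanently busy, that is, whether $a\cdot\lambda\le1$ supports $\mathcal C$. Propositions 1 and 5 show that this is PSPACE-hard when $d$ is part of the input, but our argument for fixed $d$ requires a prescribed traffic mix.
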